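# The Infinite Expected Time of Myopic Bayesian Learning from Diffuse Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan proved that if myopic Bayesian players have independent payoffs, with prior densities bounded above and away from zero, then expectations that converge to a regular Nash equilibrium do so exponentially fast. We show that this rate does not survive averaging over the prior. Take any such prior, any finite numbers of players and strategies (at least two of each), and any equilibrium selection. With probability at least $c/t$, expectations stay a fixed distance from the Nash set throughout the first $t$ periods. The expected learning time is therefore infinite, even on games whose equilibrium is unique and regular. The order $1/t$ is exact for two players, and exact up to a factor $\log t$ for more players.

## 1. Introduction

This paper asks how long the learning process of Jordan (1991) takes on average. In that process a finite game is drawn once from a common prior, independently across players, and each player is told only his own payoffs. In every period the players choose myopic best responses to their expectations, which are the true conditional probabilities of play given the public history. Call the prior *diffuse* if its density on the space of normalized payoffs is bounded above and away from zero. For diffuse priors, Jordan (1992, Theorem 3.6) showed that convergence to a regular Nash equilibrium is exponential. He contrasted this with fictitious play and related rules, for which $t^{-1}$ is a barrier.

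The constants in Jordan's theorem depend on the game. Our main result, Theorem 3.4, shows that the barrier $t^{-1}$ reappears when games are weighted by the players' own prior. For every game size with at least two players and two strategies each, and every diffuse prior, there are $\varepsilon_0,c>0$ such that

$$\Pr\{\text{expectations are at distance at least }\varepsilon_0\text{ from every Nash equilibrium in all periods }1,\dots,t\}\ \ge\ c/t .$$

This holds for all $t$, however the Bayesian equilibrium of each period is selected. The games responsible have a unique, regular equilibrium, so in almost every one of them convergence is exponential. Yet the mean error is at least of order $1/t$, and the first approach to equilibrium takes infinite expected time.

Theorem 3.5 shows that the exponent is correct. For any fixed tolerance, the probability that more than $t$ periods violate it is $O(1/t)$ with two players and $O((\log t)/t)$ with any number. We do not know whether the logarithm is needed. Example 3.8 adds that regularity cannot be dropped from Jordan's theorem.

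The delay is not caused by a shortage of communication. Players who used their strategies to announce the binary digits of their payoffs would achieve an exponentially small mean error (see the remarks after Lemma A.4). Our bound thus differs from those of Hart and Mansour (2010), which grow with the number of players. It also differs from the impossibility theorem of Foster and Young (2001), which compares expectations with the behavior of the realized types. We compare expectations with equilibrium, as Jordan does. Distance is measured between mixed strategies, and we do not claim that payoff losses are large during the delay.

Several ideas have precedents. Cai et al. (2024) use $2\times2$ games with an equilibrium near the boundary to slow down optimistic multiplicative weights, and our games have the same feature. Here, however, there is no update formula to follow: each expectation is an arbitrarily selected fixed point that depends on an unspecified prior. The proof instead bounds the total information one player reveals, using a variant of Jordan's convexity estimate. The upper bounds use a likelihood ratio argument of the kind in Fudenberg and Levine (1989), and the method of bounding ill-conditioning by the volume of a tube (Demmel (1988)). Anagnostides and Sandholm (2024) study the conditioning of randomly perturbed zero-sum games for gradient methods. We know of no earlier determination of the tail of the learning time for Jordan's process.

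Section 2 constructs the games. Section 3 states and proves the results, using lemmas that are proved in the Appendix.

## 2. A Family of Regular Games

**2.1 Definitions:** There are $n\ge2$ players. Player $p$ has a finite strategy set $S_p=\{1,2,\dots,\#S_p\}$ with $\#S_p\ge2$. Put $S=\prod_pS_p$, $d=\#S$ and $D=\sum_p\#S_p$. A *type* of player $p$ is a payoff function $\pi_p$ in the Euclidean unit ball $B\subset\mathbb R^S$. A game is a point $\pi=(\pi_p)_p$ of $G=B^n$, and $N(\pi)$ is its set of Nash equilibria. We also use $N(\pi)$ for payoffs outside $G$. Lebesgue measure on $\mathbb R^S$ is denoted $m$.

For mixed strategy profiles $\sigma,\sigma'\in\mathbb R^D$, let
$$\|\sigma-\sigma'\|=\sum_p\sum_i|\sigma_p(i)-\sigma'_p(i)|,$$
and let $\|\sigma-\sigma'\|_{-p}$ be the same sum with player $p$ omitted. Write $\pi_p(i,\sigma)$ for the expected payoff of strategy $i$ against $\sigma_{-p}$. Since payoffs lie in $[-1,1]$,
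$$|\pi_p(i,\sigma)-\pi_p(i,\sigma')|\le\|\sigma-\sigma'\|_{-p}.\tag{1}$$
The *loss* of strategy $i$ is $\ell_p(i,\sigma)=\max_j\pi_p(j,\sigma)-\pi_p(i,\sigma)$.

Following Jordan (1992), an equilibrium is *regular* if

a) the equations that equate the payoffs of used strategies, give unused strategies probability zero, and make each player's probabilities sum to one have a nonsingular Jacobian; and

b) every unused strategy has positive loss.

**2.2 Definitions:** Let $b=1/(2\sqrt d)$ and $0<\eta\le b$. Distinguish the pure profiles
$$\mathbf 1=(1,1,1,\dots,1),\qquad s'=(1,2,1,\dots,1),\qquad s''=(2,2,1,\dots,1).$$
Let $U(\eta)=\prod_pU_p$ be the set of games satisfying
$$\pi_p(s)\in(0,b)\ \text{ if }s_p=1,\qquad \pi_p(s)\in(-2b,-b)\ \text{ if }s_p\ne1,$$
except for two entries, which instead satisfy
$$\pi_1(s'')\in(b,2b),\qquad \pi_2(s')-\pi_2(\mathbf 1)\in(0,\eta).$$
Only $U_2$ depends on $\eta$. Each $U_p$ lies in $B$, with $m(U_2)=\eta b^{d-1}$ and $m(U_p)=b^d$ for $p\ne2$. Put $U=U(b)$. Finally, define
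$$z(\sigma)=\sum_{p\ne2}(1-\sigma_p(1)),\qquad \zeta=2n\eta/b .$$

**2.3 Proposition:** *Every $\pi\in U(\eta)$ has a unique Nash equilibrium. It is regular, and player 1 uses both strategies 1 and 2 in it. Moreover, for every $\sigma$,*

i) *$\pi_p(1,\sigma)-\pi_p(i,\sigma)\ge b$ if $i\ge3$, or if $i=2$ and $p\ge3$;*

ii) *$\pi_1(1,\sigma)-\pi_1(2,\sigma)\ge b/2$ if $\sigma_2(2)\le1/6$; and*

iii) *$\pi_2(1,\sigma)-\pi_2(2,\sigma)\ge b\,z(\sigma)/(2n)$ if $z(\sigma)\ge\zeta$.*

**Proof:** Part (i) is immediate. The difference in (ii) is at least $b-3b\sigma_2(2)$. Since $s_{-2}\ne\mathbf 1_{-2}$ with probability at least $z(\sigma)/n$, the difference in (iii) is at least $bz(\sigma)/n-\eta$.

Deleting the strategies that are strictly dominated by (i) leaves a $2\times2$ game between players 1 and 2. It has the strict best response cycle $(1,1)\to(1,2)\to(2,2)\to(2,1)\to(1,1)$. Its only equilibrium is therefore completely mixed, and each player's indifference equation has nonzero slope in the other's mixture. This gives (a), and strict dominance gives (b). ■

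## 3. The Main Results

**3.1 Bayesian Strategy Processes:** A prior $\mu=\mu_1\times\dots\times\mu_n$ on $G$ is *diffuse*, with constant $\alpha\ge1$, if
$$m(E)/\alpha\le\mu_p(E)\le\alpha\,m(E)$$
for every $p$ and every Borel set $E\subset B$.

Let $\varphi$ be a probability measure on $G\times S^\infty$. For a history $s^{t-1}=(s_1,\dots,s_{t-1})$ of positive probability, the *expectation* $\sigma_t=\varphi(\cdot\mid s^{t-1})$ is the conditional distribution of $s_t$. The measure $\varphi$ is a *Bayesian strategy process* (BSP) for $\mu$ if

i) its marginal on $G$ is $\mu$;

ii) every $\sigma_t$ is a product distribution $(\sigma_{pt})_p$; and

iii) almost surely, $s_{pt}$ maximizes $\pi_p(\cdot,\sigma_t)$ for all $p$ and $t$.

From now on $\mu$ is diffuse, $\varphi$ is any BSP for $\mu$, and $\mathbb E$ denotes integration with respect to $\varphi$. The letter $K$ denotes a positive constant that depends only on the strategy sets and $\alpha$. Its value may change from one occurrence to the next.

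Given $s^{t-1}$, let $C_{pt}$ be the set of types in $B$ for which $s_{p\tau}$ is a best response to $\sigma_\tau$ for every $\tau<t$. These sets are compact, convex, and decreasing in $t$. The next statement is essentially Proposition 3.5 of Jordan (1992).

**3.2 Proposition:** *Up to a null set, a history $s^{t-1}$ of positive probability occurs exactly when $\pi\in\prod_pC_{pt}$. Conditional on $s^{t-1}$ and $\pi_{-p}$, the type $\pi_p$ has distribution $\mu_p(\cdot\mid C_{pt})$ and $s_{pt}$ has distribution $\sigma_{pt}$. Also*
$$\mu_p(C_{p,t+1})=\prod_{\tau\le t}\sigma_{p\tau}(s_{p\tau}).\tag{2}$$

**Proof:** There are countably many expectations, and a tie against any one of them confines a type to a hyperplane. So almost every type has a unique best response to each, and the first assertion follows by induction on $t$. The others follow from it because $\mu$ is a product measure. ■

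**3.3 Definitions:** Let $e_t=\min\{\|\sigma_t-\sigma\|:\sigma\in N(\pi)\}$. Let $T_\varepsilon$ be the number of periods preceding the first $t$ with $e_t<\varepsilon$. Let $M_\varepsilon=\#\{t:e_t\ge\varepsilon\}$ and $L=\sum_te_t$. Then
$$T_\varepsilon\le M_\varepsilon\le L/\varepsilon .$$

**3.4 Theorem:** *There are $\varepsilon_0,c\in(0,1)$, depending only on the strategy sets and $\alpha$, such that every BSP for a diffuse prior with constant $\alpha$ satisfies*
$$\varphi\{\pi\in U\text{ and }T_{\varepsilon_0}\ge t\}\ge c/t\qquad\text{for all }t=1,2,\dots$$

**3.5 Theorem:** *Every BSP for a diffuse prior satisfies the following for all integers $t\ge2$ and all $0<\varepsilon\le1$.*

i) *For any number of players,*
$$\varphi\{M_\varepsilon>t\}\le\frac{K\log t}{\varepsilon t}\qquad\text{and}\qquad\sum_{\tau\le t}\mathbb Ee_\tau\le K(\log t)^2 .$$

ii) *For two players,*
$$\varphi\{L>t\}\le\frac Kt,\qquad\varphi\{M_\varepsilon>t\}\le\frac K{\varepsilon t}\qquad\text{and}\qquad\sum_{\tau\le t}\mathbb Ee_\tau\le K\log t .$$

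**3.6 Corollary:** *Let $\varphi$ be a BSP for a diffuse prior, and fix $0<\varepsilon\le\varepsilon_0$.*

i) *$\mathbb Ee_t\ge c\varepsilon_0/t$ for every $t$.*

ii) *For $r>0$, each of $T_\varepsilon$ and $M_\varepsilon$ has a finite $r$-th moment if and only if $r<1$.*

iii) *Suppose that $A\ge1$ and $k>0$ are random variables such that, almost surely on $\{\pi\in U\}$, $e_t<A(1+k)^{-t}$ for all $t$. Then $\log(A/\varepsilon_0)/\log(1+k)$ has infinite integral over $\{\pi\in U\}$.*

iv) *With two players, the tails of $T_\varepsilon$, $M_\varepsilon$ and $L$ are of exact order $1/t$, and $\sum_{\tau\le t}\mathbb Ee_\tau$ is of exact order $\log t$.*

Part (iii) limits any choice of the constants in Jordan's theorem. It holds because the ratio is at least $T_{\varepsilon_0}$. The other parts follow directly from the two theorems.

**3.7 Remarks:** The idea behind Theorem 3.4 is easiest to see in the $2\times2$ games of $U$. Let $y$ and $q$ be the probabilities with which players 1 and 2 are expected to choose strategy 2. Player 1 chooses it when $q$ exceeds a private threshold $\theta_1$. Player 2 chooses it when $y$ is below a private threshold $\theta_2$. The equilibrium is $(y,q)=(\theta_2,\theta_1)$.

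Only player 1's choices can reveal $\theta_1$. Since expectations are correct probabilities, a period with expectation $y$ separates only a fraction $y$ of his remaining types from the rest. Suppose that $\theta_2$ is of order $1/t$, an event whose probability is also of order $1/t$. Player 2's responses then push $y$ down to that order. After this, player 1 may well reveal almost nothing for $t$ periods.

The difficulty is to show that $\theta_1$ is not learned while $y$ is falling. The descent covers about $\log t$ dyadic scales and need not be monotone. In larger games it also interacts with all the other strategies. Lemma A.2 shows that the entropy of player 1's choices during the descent is nevertheless bounded independently of $t$.

**Proof of Theorem 3.4:** Put $v=b^d/\alpha$, so that $v\le\mu_1(U_1)\le1$. Given $t$, choose $\eta$ so that $\zeta=v/(4t)$. Condition on types $\pi_{-1}\in\prod_{p\ne1}U_p$, outside the null set on which Proposition 3.2 fails. Write $\varphi'$ and $\mathbb E'$ for the conditional probability and expectation, and put $z_\tau=z(\sigma_\tau)$.

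We first show that player 1's set of possible types often remains large. Call a period $\tau\le t$ *live* if $C_{1\tau}$ meets $U_1$. This property is determined by $s^{\tau-1}$, and the live periods form an initial segment. Define
$$I=-\sum_{\tau\text{ live},\ z_\tau>\zeta}\log\sigma_{1\tau}(s_{1\tau}).$$
Let $H$ denote Shannon entropy. By Proposition 3.2, and Lemma A.2 applied at the last live period,
$$\mathbb E'I=\mathbb E'\sum_{\tau\text{ live},\ z_\tau>\zeta}H(\sigma_{1\tau})\le K_0 ,$$
where $K_0$ depends only on the strategy sets and $\alpha$. Hence $\varphi'\{I>4K_0/v\}\le v/4$. Also,
$$\varphi'\{\text{for some }\tau\le t,\ z_\tau\le\zeta\text{ and }s_{1\tau}\ne1\}\le t\zeta=v/4 .$$
So with $\varphi'$-probability at least $v/2$, we have $\pi_1\in U_1$ and neither of these two events occurs. In that case every period is live, and (2) gives
$$\mu_1(C_{1,t+1})\ge e^{-4K_0/v}(1-\zeta)^t\ge w,\qquad\text{where } w=\tfrac12e^{-4K_0/v}.\tag{3}$$

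We next discard the types near the boundary of $C_{1,t+1}$. A history $s^t$ that can occur under $\varphi'$ has $\varphi'$-probability $\mu_1(C_{1,t+1})$, so at most $1/w$ such histories satisfy (3). Put $r=vw/(2^{d+2}\alpha)$. For $i=1,2$, let $g_i\in\mathbb R^S$ equal $r/\sqrt d$ at the profiles in which player 1 uses $i$, and zero elsewhere. Its Euclidean length is at most $r$.

If $C\subset B$ is convex, the set $\{x\in C:x+g_i\notin C\}$ meets each line parallel to $g_i$ in an interval of length at most $r$. Its Lebesgue measure is therefore at most $2^{d-1}r$. Removing these sets, for both values of $i$ and all histories satisfying (3), costs probability at most $\alpha2^dr/w=v/4$. Thus
$$\varphi'\{\pi_1\in U_1,\ \ \pi_1+g_1\in C_{1,t+1},\ \ \pi_1+g_2\in C_{1,t+1}\}\ge v/4 .\tag{4}$$

On the event in (4), let $\sigma^\circ$ be the unique equilibrium. Fix $\tau\le t$, put $j=s_{1\tau}$, and choose $i\in\{1,2\}$ different from $j$. The type $\pi_1+g_i$ has $j$ as a best response to $\sigma_\tau$, so
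$$\pi_1(j,\sigma_\tau)-\pi_1(i,\sigma_\tau)\ge r/\sqrt d .$$
Player 1 uses $i$ in $\sigma^\circ$, so $\pi_1(j,\sigma^\circ)-\pi_1(i,\sigma^\circ)\le0$. By (1),
$$e_\tau\ge\varepsilon_0:=r/(2\sqrt d).$$
This holds for every $\tau\le t$, and $\varepsilon_0$ does not depend on $t$.

Finally, $\pi_{-1}\in\prod_{p\ne1}U_p$ has probability at least $v^{n-1}\eta/b=v^n/(8nt)$. Integrating (4) proves the theorem with $c=v^{n+1}/(32n)$. ■

**Proof of Theorem 3.5:** For $0<\delta\le1$, define
$$r_{p\tau}(\delta)=\sigma_{p\tau}\{i:\ell_p(i,\sigma_\tau)>\delta\},\qquad R_p(\delta)=\sum_{\tau=1}^\infty r_{p\tau}(\delta),$$
where losses are computed in the realized game. Lemma A.3 states that
$$\mathbb E[\exp R_p(\delta)\mid\pi_{-p}]\le(5/\delta)^d.\tag{5}$$

(i) Put $r_\tau=\sum_pr_{p\tau}(1/t)$ and $\rho=n(d+1)\log(5t)$. By (5) and Markov's inequality, the event $F=\{\sum_\tau r_\tau\le\rho\}$ has probability at least $1-n/t$.

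Suppose that $h\ge1/t$ and $r_\tau\le h$. Form $\sigma'$ from $\sigma_\tau$ by moving all mass on strategies with loss above $1/t$ to best responses. Then $\|\sigma'-\sigma_\tau\|\le2h$. By (1), every strategy $i$ used in $\sigma'_p$ has $\ell_p(i,\sigma')\le5h$. Adding $\ell_p(i,\sigma')$ to all payoffs of each such strategy makes $\sigma'$ an exact equilibrium. With $\omega$ as in Lemma A.4, it follows that
$$e_\tau\le W(h):=2h+\omega(\pi,5h),\qquad\text{and}\qquad\mathbb EW(h)\le Kh.\tag{6}$$

On $F$, at most $\rho/h$ periods have $r_\tau>h$. Taking $h=\rho/t$ gives
$$\varphi\{M_\varepsilon>t\}\le n/t+\varphi\{W(\rho/t)\ge\varepsilon\}\le\frac{K\log t}{\varepsilon t}.$$
Grouping the periods by the dyadic size of $r_\tau$ gives, on $F$,
$$\sum_{\tau\le t}e_\tau\le t\,W(1/t)+\sum_{k\ge0:\ 2^k<nt}\frac{\rho t}{2^k}\,W(2^{k+1}/t).$$
By (6), the right side has mean at most $K(\log t)^2$. Since $e_\tau\le2n$, the complement of $F$ contributes at most $2n^2$. This proves (i).

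(ii) Let $n=2$, and write $p'$ for the opponent of $p$. Definition A.5 associates numbers $a_p,\lambda_p\in(0,1]$ with the type $\pi_p$. Almost every game has finitely many equilibria, so Lemma A.6 gives, almost surely,
$$L\le K\sum_p\frac{Z_p}{a_{p'}},\tag{7}$$
where
$$Z_p=\sum_\tau\sum_i\sigma_{p\tau}(i)\min\{1,\ell_p(i,\sigma_\tau)/\lambda_p\}=\int_0^1R_p(\lambda_pu)\,du .$$

Let $X_p=\sup_{k\ge0}\{R_p(2^{-k})-(d+1)k\log2\}$, which is nonnegative. Summing (5) over $k$ shows that $\mathbb E[e^{X_p}\mid\pi_{p'}]\le2\cdot5^d$. Since $R_p$ is nonincreasing, $R_p(\delta)\le X_p+(d+1)\log(2/\delta)$ for all $\delta\in(0,1]$. Therefore
$$Z_p\le X_p+(d+1)\bigl(1+\log(2/\lambda_p)\bigr).$$
Lemma A.7 and the independence of the types now give $\mathbb E[Z_p^2\mid\pi_{p'}]\le K$.

The number $a_{p'}$ depends only on $\pi_{p'}$, and $\varphi\{a_{p'}\le h\}\le Kh$ by Lemma A.7. Hence, for every real $x>0$,
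$$\varphi\{Z_p/a_{p'}>x\}\le\mathbb E\min\Bigl\{1,\frac K{(xa_{p'})^2}\Bigr\}\le\frac Kx+K\sum_{k\ge0}4^{-k}\,\frac{2^{k+1}}x\le\frac Kx .$$
By (7), $\varphi\{L>x\}\le K/x$. The remaining assertions follow from $M_\varepsilon\le L/\varepsilon$ and $\sum_{\tau\le t}e_\tau\le\min\{L,4t\}$. ■

**3.8 Example:** We construct a diffuse prior, a BSP, and a point of its support at which $\sigma_t$ converges to an irregular equilibrium and $e_t=2/(t-1)$ for all $t\ge4$.

Take two players with two strategies each. Let $x_j$ be a type's gain from using strategy 2 instead of 1 against the opponent's strategy $j$. Give each player a prior with

- mass $1/2$ on $\{x_1+x_2>0\}$;
- mass $1/4$ on $\{x_1+x_2<0,\ x_1<0\}$; and
- mass $1/4$ on $\{x_1+x_2<0,\ x_1>0\}$, with $\theta=x_1/(x_1-x_2)$ uniform on $(0,1/2)$.

Under $m$ the direction of $(x_1,x_2)$ is uniform, so this prior can be taken to be diffuse. Suppose that the opponent uses strategy 2 with probability $q\le1/2$. Then the second class chooses strategy 1, and the third class chooses strategy 2 when $q<\theta$.

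The following expectations agree with the distribution of best responses, given the earlier play.

| Period | $(\sigma_{1t}(2),\sigma_{2t}(2))$ | Play |
|---|---|---|
| $1$ | $(1/2,\ 1/2)$ | $(1,1)$ |
| $2$ | $(1/2,\ 0)$ | $(2,1)$ |
| $3$ | $(0,\ 1/2)$ | $(1,2)$ |
| $t\ge4$ | $(1/(t-1),\ 1/(t-1))$ | $(1,1)$ |

The first three rows are immediate. At the start of period $t\ge4$, each player is known to be in the third class, with $\theta$ uniform on $(0,1/(t-2))$. The probability that $\theta>1/(t-1)$ is then $1/(t-1)$, as required. At every other history, Brouwer's theorem supplies an expectation, because ties have probability zero. This defines a BSP.

Let $\pi^\circ$ be a game in the interior of $G$ with $x_1=0>x_2$ for both players. Nearby types with small $\theta>0$ follow the displayed path for arbitrarily long, so $\pi^\circ$ and this path form a point of $\operatorname{supp}\varphi$. Since $N(\pi^\circ)=\{\sigma:\sigma_1(2)\sigma_2(2)=0\}$, we obtain $e_t=2/(t-1)$. The limit equilibrium satisfies condition (a) of 2.1 and violates only (b).

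## Appendix

Lemmas A.1 and A.2 serve the lower bound, and the rest serve the upper bounds. The first lemma is a variant of Lemmas A.2 and A.8 in Jordan (1992). It shows that a strategy which some remaining type strictly rejects can keep a sizable probability only if expectations keep moving.

**A.1 Lemma:** *Fix a history $s^{t-1}$ of positive probability and a period $\tau<t$ with $s_{p\tau}=1$. Suppose that some $\pi_p^\circ\in C_{pt}$ satisfies $\pi^\circ_p(1,\sigma_t)-\pi^\circ_p(i,\sigma_t)\ge\gamma>0$. Then*
$$\sigma_{pt}(i)\le2d\alpha^2\,\|\sigma_t-\sigma_\tau\|_{-p}/\gamma .$$

**Proof:** Put $\Delta=\|\sigma_t-\sigma_\tau\|_{-p}$ and $f(\pi_p)=\pi_p(i,\sigma_t)-\pi_p(1,\sigma_t)$. Every type in $C_{pt}$ weakly prefers 1 to $i$ against $\sigma_\tau$, so $f\le2\Delta$ on $C_{pt}$ by (1).

Let $\theta=\gamma/(\gamma+2\Delta)$. The set $\theta C_{pt}+(1-\theta)\pi_p^\circ$ lies in $C_{pt}$ and has measure $\theta^dm(C_{pt})$. On this set $f\le0$, so almost none of its types choose $i$. Thus $\sigma_{pt}(i)\le\alpha^2(1-\theta^d)\le\alpha^2d(1-\theta)$, which gives the result. ■

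**A.2 Lemma:** *There is a constant $K_0$, depending only on the strategy sets and $\alpha$, with the following property. If $0<\eta\le b$, the history $s^{t-1}$ has positive probability, and $\prod_pC_{pt}$ meets $U(\eta)$, then*
$$\sum_{\tau\le t:\ z(\sigma_\tau)>\zeta}H(\sigma_{1\tau})\le K_0 .$$

**Proof:** Fix a game $\pi^\circ$ in the intersection. All applications of Proposition 2.3 and Lemma A.1 below refer to $\pi^\circ$. Write $z_\tau=z(\sigma_\tau)$ and $\beta=D/(D+1)$. We claim that, for $\zeta\le\delta\le n$,
$$\#\{\tau\le t:\delta<z_\tau\le2\delta\}\le K\delta^{-\beta}.\tag{8}$$

In each of these periods $\|\sigma_\tau-\mathbf 1\|_{-2}\le4\delta$. By Proposition 2.3(i) and (iii), strategy 1 is the unique best response of $\pi_2^\circ$, so $s_{2\tau}=1$ if $\tau<t$. Set the first of the periods aside. Comparing each of the others with it, Lemma A.1 and Proposition 2.3(i) give
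$$\sigma_{2\tau}(i)\le K\delta\qquad\text{for all }i\ge3.\tag{9}$$
Put $\gamma=\frac16(\delta/n)^{1/(D+1)}$, and divide the remaining periods into two groups.

*Periods with $\sigma_{2\tau}(2)>\gamma$.* If $\tau<\tau'$ are two of these, Lemma A.1 and Proposition 2.3(iii) give
$$\gamma<\sigma_{2\tau'}(2)\le K\|\sigma_{\tau'}-\sigma_\tau\|_{-2}/\delta .$$
The vectors $(\sigma_{p\tau})_{p\ne2}$ are therefore $\gamma\delta/K$-separated. They lie in a ball of radius $4\delta$ in dimension at most $D$, so there are at most $K\gamma^{-D}$ of them.

*Periods with $\sigma_{2\tau}(2)\le\gamma$.* By Proposition 2.3(i) and (ii), each $\pi_p^\circ$ with $p\ne2$ prefers strategy 1 to every other strategy by at least $b/2$. If $\tau<\tau'$ are two of these periods, summing Lemma A.1 over $p\ne2$ and $i\ne1$ gives
$$\delta<z_{\tau'}\le K\|\sigma_{\tau'}-\sigma_\tau\| .$$
These expectations are therefore $\delta/K$-separated. By (9), they lie within $K\delta$ of the segment $\{(1-q)\mathbf 1+qs':0\le q\le\gamma\}$, where $\mathbf 1$ and $s'$ are regarded as mixed profiles. That neighborhood is covered by $K(1+\gamma/\delta)$ balls of radius $\delta$, each containing at most $K$ of the expectations. So this group has at most $K(1+\gamma/\delta)$ periods.

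Each of $1$, $\gamma^{-D}$ and $\gamma/\delta$ is at most $K\delta^{-\beta}$, which proves (8).

Now let $y=1-\sigma_{1\tau}(1)$, so that $y\le z_\tau$. Then
$$H(\sigma_{1\tau})\le-y\log y-(1-y)\log(1-y)+y\log\#S_1\le Kz_\tau^{(1+\beta)/2}.$$
The periods counted in (8) thus contribute at most $K\delta^{(1-\beta)/2}$ to the entropy sum. Summing over $\delta=2^k\zeta<n$, $k\ge0$, gives a geometric series bounded independently of $\zeta$ and $t$. ■

**A.3 Lemma:** *Inequality (5) holds for every $p$ and every $0<\delta\le1$.*

**Proof:** Cover $B$ by at most $(5/\delta)^d$ cubes of side $\delta/2$. For a cube $Q$, let $A^Q_\tau$ be the set of strategies that are best responses to $\sigma_\tau$ for some payoff function in $Q$. Define
$$Y^Q_t=\prod_{\tau\le t}\frac{1\{s_{p\tau}\in A_\tau^Q\}}{\sigma_{p\tau}(A^Q_\tau)},$$
with $0/0=0$. By Proposition 3.2 this is a supermartingale conditional on $\pi_{-p}$, with mean at most one.

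If $\pi_p\in Q$, then almost surely every numerator equals one and every denominator is positive. Also, every strategy in $A_\tau^Q$ has loss at most $\delta$. Hence $\sigma_{p\tau}(A^Q_\tau)\le1-r_{p\tau}(\delta)\le\exp(-r_{p\tau}(\delta))$. It follows that
$$\exp\sum_{\tau\le t}r_{p\tau}(\delta)\le\sum_QY_t^Q .$$
Take conditional expectations and let $t\to\infty$. ■

**Remarks:** The next lemma uses three published facts.

1. Lebesgue almost every game has finitely many equilibria (Harsanyi (1973)).
2. Sets defined by quantified polynomial inequalities are semialgebraic, and the finite fibers of a semialgebraic set have bounded cardinality (Bochnak, Coste and Roy (1998, Chapter 2)).
3. Inside a fixed ball, the points within distance $h$ of the zero set of a nonzero polynomial have volume at most a constant times $h$. The constant depends only on the ball and the degree (Wongkew (1993)).

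**A.4 Lemma:** *For $h>0$, let*
$$\omega(\pi,h)=\sup\{\operatorname{dist}(\sigma,N(\pi)):\sigma\in N(\pi'),\ \|\pi'-\pi\|_\infty\le h\}.$$
*Then $\mathbb E\,\omega(\pi,h)\le Kh$.*

**Proof:** Let $J$ bound the cardinality of $N(\pi)$ whenever it is finite. Choose a family $\mathcal F$ of $J(D-1)+1$ linear functionals on $\mathbb R^D$, any $D$ of which are independent, scaled so that $|f(x)|\le\|x\|$. By equivalence of norms, there is $\kappa\in(0,1]$ such that, for each $x$, at most $D-1$ of them satisfy $|f(x)|<\kappa\|x\|$. For $f\in\mathcal F$ and $u\in\mathbb R$, define
$$\nu_{f,u}(\pi)=\min\bigl\{J+1,\ \#\{\sigma\in N(\pi):f(\sigma)\le u\}\bigr\}.$$
Let $E_{f,u}$ be the set of $\pi\in G$ such that $\nu_{f,u}(\pi')\ne\nu_{f,u}(\pi)$ for some $\pi'$ with $\|\pi'-\pi\|_\infty\le h$.

The value $\nu_{f,u}(\pi)$ is determined by the signs of finitely many polynomials in $(\pi,u)$. If it differs at $\pi$ and $\pi'$, then one of these polynomials, with $u$ held fixed, is not identically zero and vanishes on the segment $[\pi,\pi']$ at some point. Fact 3 therefore gives $\mu(E_{f,u})\le Kh$, uniformly in $u$.

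Suppose that $N(\pi)$ is finite, $\|\pi'-\pi\|_\infty\le h$, and $\sigma\in N(\pi')$ is at distance $r>0$ from $N(\pi)$. By the choice of $\mathcal F$, some $f$ satisfies $|f(\sigma)-f(\sigma^*)|\ge\kappa r$ for all $\sigma^*\in N(\pi)$. Then $\nu_{f,u}(\pi)$ is constant, and at most $J$, on the interval $|u-f(\sigma)|<\kappa r$.

If $\nu_{f,u}(\pi')$ equals this constant at some $u<f(\sigma)$, it exceeds it at every $u\ge f(\sigma)$, because $\sigma$ is then counted. So $\pi\in E_{f,u}$ for all $u$ in at least one half of the interval. The interval lies in $[-3n,3n]$. Hence, for almost every $\pi$,
$$\kappa\,\omega(\pi,h)\le\sum_{f\in\mathcal F}\int_{-3n}^{3n}1\{\pi\in E_{f,u}\}\,du .$$
The function $\omega$ and the sets involved are semialgebraic, hence measurable. Integrating over $\pi$ completes the proof. ■

**Remarks:** By announcing one binary digit per period, the players could make all payoffs public to within $2^{1-\lfloor t/d\rfloor}$ by period $t$. By Lemma A.4, any equilibrium of the announced game would have mean distance at most $K2^{-t/d}$ from $N(\pi)$.

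The last two lemmas use the vertex description of equilibria of two-player games (Mangasarian (1964)).

**A.5 Definitions:** Let $n=2$. Consider the polyhedron of pairs $(y,v)$, where $y$ is a mixed strategy of $p'$ and $v\ge\pi_p(i,y)$ for all $i\in S_p$. Let $V_p$ be the set of first components of its vertices, so that $\#V_p\le K$. Let $a_p$ be the least positive coordinate of any $y\in V_p$. Let $\lambda_p$ be the minimum of $1$ and the positive numbers among $\ell_p(i,y)$, for $i\in S_p$ and $y\in V_p$. These objects depend only on $\pi_p$.

**A.6 Lemma:** *If $n=2$ and $N(\pi)$ is finite, then for every $\sigma$,*
$$\operatorname{dist}(\sigma,N(\pi))\le K\sum_p\frac1{a_{p'}}\sum_i\sigma_p(i)\min\{1,\ell_p(i,\sigma)/\lambda_p\}.$$

**Proof:** The point $(\sigma_2,\max_i\pi_1(i,\sigma_2))$ lies on the lower boundary of player 1's polyhedron, so it is a convex combination of vertices. This gives a probability vector $\theta_2$ on $V_1$ with
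$$\sigma_2=\sum_y\theta_2(y)\,y,\qquad\ell_1(i,\sigma)=\sum_y\theta_2(y)\,\ell_1(i,y)\quad\text{for all }i.$$
Decompose $\sigma_1$ in the same way, with weights $\theta_1$ on $V_2$. Let $\xi$ be the sum of $\theta_1(x)\theta_2(y)$ over the pairs $(x,y)\in V_2\times V_1$ that are not equilibria.

In each such pair some player uses a strategy with positive loss. If $x(i)>0$ and $\ell_1(i,y)>0$, then
$$\theta_1(x)\le\sigma_1(i)/a_2\qquad\text{and}\qquad\theta_2(y)\le\min\{1,\ell_1(i,\sigma)/\lambda_1\}.$$
The other case is symmetric. So $\xi$ is bounded by the right side of the asserted inequality, and it suffices to show that $\operatorname{dist}(\sigma,N(\pi))\le8\xi$. This is trivial if $\xi=1$.

Two distinct equilibrium pairs cannot share a component, since the segment between them would then consist of equilibria. By the Cauchy–Schwarz inequality, the sum of $\sqrt{\theta_1(x)\theta_2(y)}$ over equilibrium pairs is therefore at most one. The sum of the squares of these terms is $1-\xi$, so some equilibrium pair has $\sqrt{\theta_1(x)\theta_2(y)}\ge1-\xi$. Both of its weights are at least $1-2\xi$, and hence $\|\sigma-(x,y)\|\le8\xi$. ■

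**A.7 Lemma:** *If $n=2$, then $\mu_p\{a_p\le h\}\le Kh$ for all $h>0$, and $\mathbb E(\log\lambda_p)^2\le K$.*

**Proof:** A vertex $(y,v)$ whose first component has support $J$ is the unique solution, with $y$ zero outside $J$, of a system
$$\sum_{j\in J}y(j)=1,\qquad\pi_p(i,y)=v\quad(i\in I),$$
where $\#I=\#J$. There are finitely many pairs $(I,J)$, so we may consider them one at a time.

For the first assertion, the case $\#J=1$ is trivial. Otherwise, subtracting one payoff equation from the others gives $\Gamma y=0$, where $\Gamma$ has $\#J-1$ rows and $\#J$ columns. Since $a_p$ is unchanged by positive scaling and $\mu_p\le\alpha m$, we may compute with independent standard normal payoffs, at the cost of a factor $K$.

The law of $\Gamma$ is then invariant under right multiplication by orthogonal matrices. Its kernel is almost surely a line, and that line is uniformly distributed. If $w$ is a Euclidean unit vector spanning it, a vertex has $y(j)\ge|w_j|/\sqrt{\#J}$. The probability that $|w_j|\le h\sqrt{\#J}$ is at most $Kh$, which proves the first assertion.

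For the second, Cramer's rule expresses each loss $v-\pi_p(i,y)$ at a vertex as a ratio of polynomials in $\pi_p$ from a fixed finite list. The denominators are bounded on $B$. Thus every positive loss is at least $|P(\pi_p)|/K$ for one of finitely many nonzero polynomials $P$. For each of these, $\log|P|$ is square integrable on $B$. ■
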